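# The Price of Personalization in Dose-Finding Trials: The Optimal Trade-off Between Treating and Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dose-finding trial should give its own patients the right dose and should also identify the right dose for future patients. We determine how far these goals conflict in the Gaussian linear model of Delshad and Khademi (2022). We assume a nondegenerate prior, bounded nondegenerate covariates, and at least three doses. The target is the smallest dose that reaches a fraction $L<1$ of the maximal response. For every such covariate distribution and every trial size $N$, we find the optimal weighted sum of the expected number of off-target patients and the expected posterior variance of the target, up to constant factors. With a fixed finite set of patient types, the best orders, $\sqrt N$ and $1/\sqrt N$, are attainable together. One covariate with a bounded, piecewise continuous conditional density changes this. The least expected number of off-target patients is then asymptotic to a constant times $N^{2/3}$. With a budget of $B$ such patients, where $N^{2/3}\ll B\ll N$, the least variance is asymptotic to a constant times $B^{-1/2}$. We identify both constants through a convex control problem and construct policies that approach them. For three doses and one covariate, we obtain the first constant in closed form.

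**Keywords:** personalized dose-finding • individual and collective ethics • Bayes risk • optimal design • partial monitoring

## 1. Introduction

### 1.1. Research Motivation

Phase II trials often look for $\mathrm{ED}_L$, the smallest dose that delivers a fraction $L$ of the maximal effect. The lecanemab trial, for example, used response-adaptive randomization to find an $\mathrm{ED}_{0.9}$ (Swanson et al. 2021). Delshad and Khademi (2022) let this target depend on patient covariates and formulated the minimization of its posterior variance as a dynamic program. They proved that a one-step look-ahead policy is optimal for two doses and homogeneous patients.

Their study raises two questions. In their warfarin experiment, the greedy policy gave the target dose to the most patients but learned poorly. How much of this conflict is unavoidable? Their model also has finitely many patient types, and they suggested cutting continuous covariates into categories. What does a finer personalization cost? We show that the two questions have a common answer.

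### 1.2. Proposed Framework

We keep their response model, target, and variance criterion, and allow general covariate distributions. We add a second criterion: the expected number of trial patients who do not receive their own target dose.

The analysis rests on one feature of $\mathrm{ED}_L$. Whether a patient should receive dose 1 or dose 2 can depend on the response at dose 3, because that response sets the maximum. We then call dose 3 *pivotal*. If a pivotal dose is nobody's target, every observation of it is an off-target assignment.

With a few patient types, it is rare for any type to lie near the threshold between two targets, so few such observations are usually needed. With a continuous covariate, any threshold that crosses the population has patients near it.

### 1.3. Main Results and Distinction

First, Theorem 1 gives the optimal trade-off up to constants at every trial size, in terms of a single geometric index of the covariate distribution. For at least three doses and $L<1$, our results yield the following orders. The budget $B$ must exceed a constant multiple of the middle column, and in the last row $N^{2/3}\ll B\ll N$.

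| Covariates | Fewest off-target patients | Least variance with budget $B$ |
|---|---|---|
| Fixed finite set of types | $\sqrt N$ | $N^{-1/2}$ |
| One covariate, uniform on $M$ equally spaced levels | $\min\{\sqrt{MN},N^{2/3}\}$ | $N^{-1/2}+\min\{M/B,B^{-1/2}\}$ |
| A continuous covariate (Assumption 1) | $N^{2/3}$ | $B^{-1/2}$ |

Second, Theorem 2 gives the exact constants in the last row, over all adaptive policies and for any number of doses and covariates.

Third, exploring first and treating afterward can miss the optimal constant. A patient whose target is in doubt may be misdosed in any case, so giving that patient the pivotal dose costs less. Proposition 1 computes this discount for three doses and one continuous covariate. When only treatment matters, the optimal limiting design explores within a shrinking band of doubtful patients and stops after a fraction $1/(1+\sqrt3)$ of the trial.

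### 1.4. Paper Structure

Section 2 reviews related work. Sections 3 and 4 present the model and objective. Section 5 defines the policies, Section 6 states the general results, and Section 7 solves the three-dose case. Sections 8 and 9 give limitations and conclusions. All proofs are in Appendix A.

## 2. Related Literature

Three streams of work are related to this study: (i) treatment versus experimentation in dose-finding, (ii) Bayesian and contextual bandits, and (iii) partial monitoring.

In the first stream, Bartroff and Lai (2010) combined in-trial and terminal losses in a dynamic program for phase I trials and approximated its solution. Azriel et al. (2011) showed that always assigning the current estimate of the maximum tolerated dose cannot be strongly consistent for all toxicity curves. Aziz et al. (2021) analyzed Thompson sampling for dose-finding. Nasrollahzadeh and Khademi (2022) studied the variance criterion without covariates.

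In the second stream, Lai (1987), Komiyama et al. (2021), and Huang et al. (2026) showed that near-ties drive the Bayes risk when the target is the best arm. Woodroofe (1979) and Bastani et al. (2021) showed that covariates can supply exploration at no cost. We use both ideas. Goldenshluger and Zeevi (2009) obtained an inferior sampling rate of order $\sqrt N$ in a one-armed problem with a regular continuous covariate. Minsker et al. (2016) concentrated recruitment near a treatment boundary. Mason et al. (2020) observed that a threshold defined relative to the best arm forces sampling of that arm.

The third stream is the closest. The exponent $2/3$ is the known minimax exponent when comparing two plausible actions requires a third, costly action (Cesa-Bianchi et al. 2006, Bartók et al. 2014, Kirschner et al. 2020). A pivotal dose is an instance of this failure of local observability. Simchi-Levi and Wang (2023) proved a minimax square-root trade-off between regret and estimation error in multiarmed bandits.

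These results give worst-case orders, which do not determine the Bayes risk under a fixed prior. In our model, the Bayes exponent ranges from $1/2$ to $2/3$ according to the covariate distribution. To our knowledge, this characterization, the exact constants, and the optimal exploration band are new.

## 3. Problem Formulation

The doses are $1,\dots,Z$, with $Z\ge2$. At epochs $n=0,\dots,N-1$, patients arrive with independent covariates $x^n\in\mathbb R^K$ from a known distribution $\mathcal P$ with support $\mathcal X$. The first coordinate equals one. For some $\rho<\infty$, we have $|x|\le\rho$ on $\mathcal X$ and $\int xx^\top d\mathcal P\succeq I/\rho$.

The decision maker (DM) observes $x^n$ and chooses a dose $z^n$, possibly at random. The response to dose $z$ is $\mathcal N(\langle x^n,\Theta_z\rangle,\sigma_z^2)$, with known $\sigma_z>0$, and is observed before the next arrival. The prior is $\Theta\sim\mathcal N(\mu^0,\Sigma^0)$, where $\Sigma^0$ is any positive definite matrix. The posterior is $\mathcal N(\mu^n,\Sigma^n)$, with

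$$(\Sigma^n)^{-1}=(\Sigma^0)^{-1}+\operatorname{diag}_z\Big(\sigma_z^{-2}\sum_{i<n:\,z^i=z}x^i x^{i\top}\Big).\tag{1}$$

A subscript $n$ denotes conditioning on the history, and a subscript $\theta$ denotes conditioning on $\Theta=\theta$. The standard normal density and distribution function are $\phi$ and $\Phi$.

Fix $0<L\le1$ and write $m_z=\langle x,\theta_z\rangle$. The target dose is

$$g(\theta,x)=\min\{z:m_z\ge L\max_k m_k\},$$

with $g=1$ when all $m_z$ are negative. Call dose $i$ *admissible* if $m_i\ge0$ and $m_i\ge Lm_k$ for every $k>i$. When the maximum is nonnegative, it is attained at or above the target. Hence $g$ is the smallest admissible dose, or 1 if there is none.

It follows that $g$ depends only on the signs of the *contrasts* $\langle x,\beta_\ell(\theta)\rangle$, where

$$\beta_\ell(\theta)=\sum_z\ell_z\theta_z,\qquad \ell\in\mathcal L=\{e_i\}\cup\{e_i-Le_k:i<k\},$$

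and the $e_i$ are the unit vectors of $\mathbb R^Z$.

The two criteria are

$$R_N=\mathbb E\sum_{n<N}\mathbf 1\{z^n\ne g(\Theta,x^n)\},\qquad V_N=\mathbb E\int\operatorname{Var}_N\big(g(\Theta,x)\big)\,\mathcal P(dx).$$

Taking infima over all nonanticipative policies, define

$$J_N(\lambda)=\inf\,(R_N+\lambda V_N),\qquad V_N^*(B)=\inf\{V_N:R_N\le B\}.$$

Throughout, $T=N+\lambda$. We write $d^n(x)=1-\max_z\mathbb P_n(g(\Theta,x)=z)$ for the error probability of the posterior mode, and $D^n=\int d^n\,d\mathcal P$.

## 4. Discussion on the Choice of the Objective

The criterion $V_N$ is that of Delshad and Khademi (2022). The criterion $R_N$ counts both underdosing and overdosing. Lost mean response would be unsuitable here, because it would reward the high doses that $\mathrm{ED}_L$ is meant to avoid.

Adding in-trial and terminal losses follows Bartroff and Lai (2010). The weight $\lambda$ represents the future population, so $T$ acts as a total patient horizon. The value $J_N(0)$ is the least expected number of off-target patients in any trial of size $N$.

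## 5. Proposed Policies

### 5.1. Randomize Then Treat

The Randomize-Then-Treat (RTT) policy starts with uniform allocation. It stops at the first power of two $n\ge\max\{\sqrt T,n_0\}$ with $TD^n\le C_0n$, if one occurs during the trial. Each later patient receives the posterior mode computed at that time. The constants $n_0$ and $C_0$ are specified in Appendix A.1.

### 5.2. A Limiting Design Problem

The exact results require one continuous covariate. The other covariates may be categorical.

**Assumption 1.** We have $x=(\tilde x,u)$ and $\mathcal P(dx)=f(\tilde x,u)\,\tilde{\mathcal P}(d\tilde x)\,du$. The conditional density $f$ of the last coordinate is bounded and Borel, and is piecewise continuous in $u$ for each $\tilde x$.

Let $S_z(\theta)$ be the range of $\int xx^\top\mathbf 1\{g(\theta,x)=z\}\,d\mathcal P$. These are the directions of $\theta_z$ that correctly treated patients reveal. Let $u_\ell(\tilde x)$ be the root of $u\mapsto\langle(\tilde x,u),\beta_\ell(\theta)\rangle$. We call $\theta$ *regular* if:

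- every last coordinate $\beta_{\ell,K}(\theta)$ is nonzero;
- for almost every $\tilde x$, the roots are distinct continuity points of $f(\tilde x,\cdot)$;
- every $S_z$ is constant in a neighborhood of $\theta$.

Almost every $\theta$ is regular (Lemma 1).

A root $x=(\tilde x,u_\ell)$ is a *switch point* if the targets on its two sides differ. Let $j(x)$ be their absolute difference. A switch point is *pivotal*, with pivot $k(x)=k$, if $\ell=e_i-Le_k$ and $k$ is neither of the two targets. Define a measure $\nu_\theta$ on the pivotal points by

$$\int\varphi\,d\nu_\theta=\int\sum_{\ell:\,(\tilde x,u_\ell)\text{ pivotal}}\varphi(\tilde x,u_\ell)\,\frac{f(\tilde x,u_\ell)}{|\beta_{\ell,K}(\theta)|}\,\tilde{\mathcal P}(d\tilde x).\tag{2}$$

A *control* consists of finite measures $\xi_z$ on $\mathcal X$ and rates $q_z(t,x)\ge0$, one of each for every dose. The measures describe initial exploration, and the rates describe later exploration near pivotal points. Patients are counted in units of $T^{2/3}$, and time is $t=n/T$. Put $|\xi|=\sum_z\xi_z(\mathcal X)$, $q=\sum_zq_z$, and

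$$M_{z,t}=\int xx^\top d\xi_z+\int_0^t\!\!\int xx^\top q_z(t',x)\,\nu_\theta(dx)\,dt'.$$

At a pivotal point with pivot $k$, the scaled standard deviation of the contrast is

$$s(x,M)=L\sigma_k\sup\{\langle x,v\rangle:\ v\perp S_k(\theta),\ v^\top M_kv\le1\}.$$

With $\zeta$ standard normal, let

$$\psi(q,s)=\mathbb E\max\{q,2s\zeta\}=q+2\int_{q/2}^\infty\Phi(-y/s)\,dy.\tag{3}$$

This is the cost of exploring on a band of width $q$ and using the posterior mode outside it. For $a\in[0,1]$, the cost of a control is

$$\Omega(\theta,a)=|\xi|+\int_0^{1-a}\!\!\int\psi\big(q(t,x),s(x,M_t)\big)\,d\nu_\theta\,dt+\frac a{\sqrt\pi}\int j(x)^2s(x,M_{1-a})\,d\nu_\theta.\tag{4}$$

Let $A(\theta,a)$ be the infimum of (4) over controls.

This problem is convex. Indeed, $s/(L\sigma_k)$ is the inverse square root of the concave function $\inf\{v^\top M_kv:v\perp S_k,\ \langle x,v\rangle=1\}$. Also, $\psi$ is jointly convex and nondecreasing in $s$.

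### 5.3. The Equipoise Band Policy

Call a control *smooth* if $\xi_z=\chi_z\mathcal P$ with $\chi_z$ positive and continuous, and $q_z$ is continuous on $[0,1]\times\mathcal X$. The Equipoise Band (EB) policy takes a weight $a$, a number $\delta>0$, and a finite menu of smooth controls. Let $b=T^{2/3}$.

1. Allocate the first $\lceil\delta b\rceil$ patients uniformly. Select the control in the menu that minimizes $\Omega(\mu^n,a)$, or any control if $\mu^n$ is not regular.
2. Let $\bar\chi=\max_x\sum_z\chi_z(x)$. Give each of the next $\lceil\bar\chi b\rceil$ patients dose $z$ with probability $\chi_z(x)/\bar\chi$, and the posterior mode with the remaining probability.
3. For each later patient, check whether some contrast satisfies $|\langle x,\beta_\ell(\mu^n)\rangle|<q(n/T,x)/(2\sqrt b)$ and is pivotal given the signs of the other contrasts at $(\mu^n,x)$. If so, give dose $z$ with probability $q_z/q$. Otherwise, give the posterior mode.

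## 6. Model and Proposed Policy Analysis

For $\beta\in\mathbb R^K$, let $F_\beta(\varepsilon)=\mathcal P\{x:|\langle x,\beta\rangle|\le\varepsilon\}$. With $\beta$ uniform on $[-1,1]^K$, define

$$H(T)=\mathbb E\sup\{n>0:\ TF_\beta(n^{-1/2})\ge n\}.$$

A sample of size $n$ locates a threshold to within about $n^{-1/2}$. It is worth its cost when at least $n$ of the $T$ patients lie that close to the threshold. The index $H$ averages the largest such sample size.

**Theorem 1.** *Let $Z\ge3$ and $L<1$. For all $N\ge1$ and $\lambda\ge0$,*

$$c\Big(H(T)+\frac T{\sqrt N}\Big)\le J_N(\lambda)\le C\Big(H(T)+\frac T{\sqrt N}\Big),$$

*and RTT attains the upper bound. The constants $c,C>0$ depend only on $Z,K,L,\rho$, the sampling variances, and the prior.*

The constants depend on $\mathcal P$ only through $\rho$, so the theorem compares different degrees of personalization. We write $\asymp$ for equality up to constant factors.

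**Corollary 1.** *Let $Z\ge3$ and $L<1$.*

*(a) For a fixed finite set of types, RTT with $\lambda=N$ has $R_N=O(\sqrt N)$ and $V_N=O(N^{-1/2})$. No policy improves either order.*

*(b) Let $K=2$ and let $x_2$ be uniform on $\{0,1/(M-1),\dots,1\}$, with $M\ge2$. Then, with constants independent of $M$, $N$, and $B$,*

$$J_N(0)\asymp\min\{\sqrt{MN},N^{2/3}\},\qquad V_N^*(B)\asymp\frac1{\sqrt N}+\min\Big\{\frac MB,\frac1{\sqrt B}\Big\}.$$

*The second relation holds when $B$ exceeds a sufficiently large constant times $J_N(0)$.*

*(c) Let $K=2$, $x_2\in[0,1]$, and $0<\alpha\le1$. Suppose that $\mathcal P(|x_2-u|\le\varepsilon)\asymp\varepsilon^\alpha$ for all support points $u$ and all $\varepsilon\le1$. Then $J_N(0)\asymp N^{(1+\alpha)/(2+\alpha)}$.*

Thus the cost of refining a covariate grows like $\sqrt M$ until $M$ is about $N^{1/3}$, and then saturates. The next result gives the exact cost for a continuous covariate.

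**Theorem 2.** *Suppose that Assumption 1 holds, $\lambda=\lambda_N=o(N^{3/2})$, and $\lambda/(N+\lambda)\to a$. Then*

$$\lim_{N\to\infty}\frac{J_N(\lambda)}{(N+\lambda)^{2/3}}=\bar A(a):=\mathbb E\,A(\Theta,a)<\infty.$$

*For every $\varepsilon>0$, some choice of $\delta$ and menu gives EB a normalized cost with limit superior at most $\bar A(a)+\varepsilon$. Moreover, $\bar A(a)>0$ if and only if $Z\ge3$ and $L<1$.*

The leading term therefore vanishes in two-dose trials and in trials that seek the dose with maximal response.

**Corollary 2.** *Suppose that Assumption 1 holds, $Z\ge3$, and $L<1$. Then $J_N(0)\sim\bar A(0)N^{2/3}$. If $B/N^{2/3}\to\infty$ and $B/N\to0$, then*

$$V_N^*(B)\sim2\big(\bar A(1)/3\big)^{3/2}B^{-1/2}.$$

To first order, precision in this range depends on the number of off-target patients and not on the trial size. In particular, $V_N=O(N^{-1/2})$ requires misdosing a nonvanishing expected fraction of the patients.

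## 7. Application to a Three-Dose Trial

Let $Z=3$, $L<1$, and $x=(1,u)$. Write $m_z(u)=\langle x,\theta_z\rangle$, and let $u_0$ solve $m_1(u)=Lm_3(u)$. By the admissibility rule, $u_0$ is the only possible pivotal point. It is pivotal exactly when $0<m_1(u_0)<m_2(u_0)<m_3(u_0)$. Set

$$\gamma(\theta)=\frac{L\sigma_3f(u_0)}{|\theta_{1,2}-L\theta_{3,2}|}$$

if $u_0$ is pivotal and $\mathcal P\{g(\theta,x)=3\}=0$. Otherwise, set $\gamma(\theta)=0$. Let $\eta=(1+1/\sqrt3)/2$.

**Proposition 1.** *In this setting, suppose that Assumption 1 holds and $\lambda/N$ converges to a limit in $[0,\sqrt6]$. Then*

$$J_N(\lambda)\sim3\Big(\frac{3+\sqrt3}{12\pi}\Big)^{1/3}\,\mathbb E\big[\gamma(\Theta)^{2/3}\big]\Big(N+\frac\lambda{\sqrt2}\Big)^{2/3}.$$

*When $\gamma(\theta)>0$, an optimal limiting control, expressed in numbers of patients, has the following form.*

- *It gives dose 3 to $n^*=\big[\gamma(N+\lambda/\sqrt2)/(\eta\sqrt{2\pi})\big]^{2/3}$ patients in total.*
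- *After $n_3$ such assignments, it gives dose 3 to a patient when the posterior mean of $m_1(u)-Lm_3(u)$ is within $\sqrt{\log(n^*/n_3)}$ standard deviations of zero.*
- *It stops exploring at patient $(N+\lambda/\sqrt2)/(1+\sqrt3)$.*

For $\lambda=0$, exploration occupies the first 36.6% of the trial. Provided $\gamma>0$, this fraction does not depend on the curves, the noise, or $L$. Each exploratory assignment adds on average $\eta\approx0.79$ off-target patients, because some recipients would have been misdosed anyway. The best control that explores only at the start costs $\eta^{-1/3}\approx1.08$ times the optimum.

## 8. Practical Challenges and Limitations

We assume a correctly specified linear model, known variances, a known covariate distribution, and immediate responses. The prior must be nondegenerate. A parametric curve that determines the pivotal response from the other doses falls outside our results.

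Both criteria charge fully for an error near a threshold. A loss that forgives such errors would lead to a different problem.

The exact results are asymptotic, with the prior and dimensions fixed. We have not evaluated EB at phase II sample sizes. For finitely many types, and for $\lambda$ of order $N^{3/2}$ or larger, we determine orders only. When $L=1$ or $Z=2$, Theorem 2 gives $o(T^{2/3})$ without identifying the smaller order.

## 9. Conclusion

With at least three doses and $L<1$, the conflict between treating and learning depends on how finely the dose is personalized. A fixed finite set of types permits the optimal order for both criteria at once. A continuous covariate forces order $N^{2/3}$ off-target patients and ties precision to the off-target budget. Problem (4) gives the exact cost and specifies which patients should receive the pivotal doses.

## Appendix A. Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line.

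### A.1. Proof of Theorem 1

For $\beta$ uniform on $[-1,1]^K$, let $Q(\varepsilon,y)=\mathbb P(F_\beta(\varepsilon)\ge y)$ and $h(n)=Q(n^{-1/2},n/T)$. Then $h$ is nonincreasing and $H(T)=\int_0^\infty h$. The set $E=\{\beta\in\mathbb R^K:F_\beta(\varepsilon)\ge y\}$ is star-shaped about zero. Therefore

$$r^{-K}\operatorname{vol}(E\cap[-r,r]^K)\ \text{ is nonincreasing in }r.\tag{5}$$

**Lower bound.** Let $\theta^\circ$ have zero slopes and intercepts $(L,(1+L)/2,1,0,\dots,0)$. Use the coordinates $\beta=\theta_1-L\theta_3$ and $(\theta_z)_{z\ne3}$. Let $\mathcal B_r$ be the cube of half-width $r$ about $\theta^\circ$ in these coordinates.

Choose $r\le1$ so small that, on $\mathcal B_{2r}$ and for all $x\in\mathcal X$, the target is 1 if $\langle x,\beta\rangle\ge0$ and 2 otherwise. The prior density is bounded below on $\mathcal B_{2r}$.

Fix a policy. Let $\hat g(x)$ be the integer nearest to $\mathbb E_Ng(\Theta,x)$, and put

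$$U(\theta)=\sum_{n<N}\mathbb P_\theta\big(z^n\ne g(\theta,x^n)\big)+\frac\lambda4\int\mathbb P_\theta\big(\hat g(x)\ne g(\theta,x)\big)\,d\mathcal P.$$

Then $R_N+\lambda V_N\ge\mathbb E\,U(\Theta)$.

For $\theta\in\mathcal B_r$ and $\varepsilon\le r/2$, obtain $\theta^\pm$ by adding $\pm2\varepsilon$ to $\beta_1$. This changes only the responses to dose 3, which is always off target. By the chain rule, the Kullback–Leibler divergence from the trial law under $\theta$ to that under $\theta^\pm$ is at most $C\varepsilon^2\min\{U(\theta),N\}$.

Every $x$ with $|\langle x,\beta\rangle|\le\varepsilon$ has a different target under one of $\theta^\pm$. The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $E$ (Lattimore and Szepesvári 2020, Theorem 14.2). Apply it at each such $x$ to every allocation and to $\hat g(x)$. This gives

$$U(\theta)+U(\theta^+)+U(\theta^-)\ge\frac T8F_\beta(\varepsilon)\,e^{-C\varepsilon^2\min\{U(\theta),N\}}.\tag{6}$$

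First take $\varepsilon=r/(2\sqrt N)$ and integrate over $\mathcal B_r$. The average of $F_\beta(\varepsilon)$ is at least $c\varepsilon$, so $\mathbb E\,U\ge cT/\sqrt N$.

Next take $\varepsilon=n^{-1/2}$ with $n\ge4/r^2$. If $TF_\beta(\varepsilon)\ge n$, then either $U(\theta)\ge n$ or the right side of (6) is at least $cn$. In both cases, $U\ge cn$ at one of the three points. Translations preserve volume, so (5) yields

$$\operatorname{vol}\{\theta\in\mathcal B_{2r}:U(\theta)\ge cn\}\ge c\,h(n).$$

Integrating over $n$ gives $\mathbb E\,U\ge c(H(T)-4/r^2)$. Since $T/\sqrt N\ge1$, the two bounds prove the claim.

**Upper bound.** We first show that, for integers $t\ge1$ with $t\varepsilon\le1$,

$$Q(t\varepsilon,2t^{10}y)\le Ct^4\,Q(\varepsilon/t^3,t^6y).\tag{7}$$

Fix $\beta_2,\dots,\beta_K$. Then $F_\beta(\varepsilon)$ is the mass that a fixed measure on the line gives to $[\beta_1-\varepsilon,\beta_1+\varepsilon]$.

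Suppose that $F_\beta(t\varepsilon)\ge2t^{10}y$, and split the corresponding interval into $2t^4$ pieces of length $\varepsilon/t^3$. One piece has mass at least $t^6y$. Every point of that piece, used as the intercept, gives $F(\varepsilon/t^3)\ge t^6y$.

Now take a maximal $3t\varepsilon$-separated subset of the intercepts in $[-1,1]$ that satisfy $F_\beta(t\varepsilon)\ge2t^{10}y$. The associated pieces are disjoint and lie in $[-2,2]$. Their total length is at least $1/(6t^4)$ times the measure of those intercepts. Integrating over the other coordinates and using (5) proves (7).

Consider uniform allocation. By Hoeffding's inequality applied to the entries of (1), the event $\mathcal G_n=\{\Sigma^n\preceq CI/n\}$ has probability at least $1-Ce^{-cn}$. Given the design, $\mu^n\sim\mathcal N(\mu^0,\Sigma^0-\Sigma^n)$. Choose $n_0$ so that $\Sigma^n\preceq\Sigma^0/2$ on $\mathcal G_n$ for $n\ge n_0$. On this event, $\hat\beta_\ell=\beta_\ell(\mu^n)$ has conditional density at most $Ce^{-c|\beta|^2}$. Summing (5) over cubes gives

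$$\mathbb P\big(\mathcal G_n,\ F_{\hat\beta_\ell}(\varepsilon)\ge y\big)\le C\,Q(\varepsilon,y).$$

If $g(\Theta,x)\ne g(\mu^n,x)$, some contrast changes sign. Hence, on $\mathcal G_n$,

$$D^n\le\sum_\ell\sum_{t\ge1}e^{-c_1(t-1)^2}F_{\hat\beta_\ell}(t/\sqrt n)$$

for a constant $c_1>0$. In particular, $\mathbb ED^n\le C/\sqrt n$.

Set $C_0=2|\mathcal L|\sum_tt^{10}e^{-c_1(t-1)^2}$. On $\mathcal G_n$, the event $TD^n>C_0n$ requires $F_{\hat\beta_\ell}(t/\sqrt n)\ge2t^{10}n/T$ for some $\ell$ and $t$. When $n\ge\sqrt T$, this forces $t\le\sqrt n$, so (7) applies and

$$\mathbb P(TD^n>C_0n)\le Ce^{-cn}+C\sum_tt^4h(t^6n).$$

Let $\tau$ be the stopping time of RTT, with $\tau=N$ if it does not stop. By monotonicity, the sum of $t^6n\,h(t^6n)$ over powers of two $n$ is at most $2H(T)$. Therefore

$$\mathbb E\tau\le C\sqrt T+C\sum_tt^{-2}H(T)\le C\big(T/\sqrt N+H(T)\big).$$

Finally, $R_N\le\mathbb E(\tau+ND^\tau)$, and the law of total variance gives $V_N\le Z^2\mathbb ED^\tau$. Coupling RTT with uniform allocation throughout gives $T\,\mathbb ED^\tau\le C_0\mathbb E\tau+CT/\sqrt N$. ∎

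### A.2. Proof of Corollary 1

Because $x_1=1$, each $x$ satisfies $\mathbb P(|\langle x,\beta\rangle|\le\varepsilon)\le\varepsilon$. Markov's inequality gives $h(n)\le\min\{1,Tn^{-3/2}\}$. With $M$ support points, a union bound gives $h(n)\le Mn^{-1/2}$. Thus

$$H(T)\le C\,G(T),\qquad G(T)=\min\{\sqrt{MT},T^{2/3}\}.$$

Part (a) follows from Theorem 1, using $\lambda=0$ and $\lambda\to\infty$ for the lower bounds.

For (b), restrict to $\beta_2\in[1/2,1]$ and $u=-\beta_1/\beta_2\in[0,1]$. Then $F_\beta(\varepsilon)\ge\mathcal P(|x_2-u|\le\varepsilon)$. We use $H(T)\ge nh(n)$, with $\varepsilon=n^{-1/2}$.

- If $M\le T^{1/3}$, take $n=T/M$, so that $\varepsilon\le1/M$. Every $u$ within $\varepsilon$ of the grid has $TF_\beta(\varepsilon)\ge n$. Hence $h(n)\ge cM\varepsilon$.
- If $M>T^{1/3}$, take $n=T^{2/3}/16$. Every $u$ has $F_\beta(\varepsilon)\ge T^{-1/3}$. Hence $h(n)\ge c$.

So $H\asymp G$, which gives the order of $J_N(0)$.

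For the lower bound on $V_N^*(B)$, let $T$ be a large multiple of $\max\{B^2/M,B^{3/2}\}$. Then $J_N(T-N)\ge2B$, so $R_N\le B$ implies $V_N\ge B/T$. Also, $V_N\ge c/\sqrt N$ for every policy.

For the upper bound, let $T$ be a small multiple of $\min\{\max\{B^2/M,B^{3/2}\},B\sqrt N\}$. The condition on $B$ ensures $T\ge2N$. RTT then has $R_N+(T-N)V_N\le B$, as required.

For (c), a maximal $\varepsilon$-separated subset of the support has order $\varepsilon^{-\alpha}$ points. A union bound gives $h(n)\le Cn^{-(1-\alpha)/2}$ for $n\ge1$. Together with $h(n)\le Tn^{-3/2}$, this gives $H(T)\le CT^{(1+\alpha)/(2+\alpha)}$. For the reverse bound, take $n=cT^{2/(2+\alpha)}$ with $c$ small. Every $u\in[0,1]$ within $\varepsilon/2$ of the separated set has $TF_\beta(\varepsilon)\ge n$, so $h(n)\ge c\varepsilon^{1-\alpha}$. ∎

### A.3. Preliminaries for Theorem 2

Assumption 1 is in force from here on.

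**Lemma 1.**

*(a) Almost every $\theta$ is regular.*

*(b) For regular $\theta$ and almost every $\tilde x$, a switch point $x$ with $f(x)>0$ lies in $S_z(\theta)$ for every dose $z$ in its contrast other than a pivot.*

*(c) There is a sequence of smooth controls whose costs satisfy $A=\inf_r\Omega_r$ on the regular set. Each $\Omega_r(\cdot,a)$ is continuous on that set and integrable under the prior.*

*Proof.* (a) Distinct elements of $\mathcal L$ are not proportional. For fixed $\tilde x$, the roots are therefore almost surely distinct continuity points of $f$. Fubini's theorem gives the first two conditions.

When all $\beta_{\ell,K}\ne0$, the space $S_z(\theta)$ is spanned by the support points that have target $z$ and no vanishing contrast. Thus $S_z(\theta')\supseteq S_z(\theta)$ for $\theta'$ near $\theta$. It remains to show that $\dim S_z$ is locally constant almost everywhere.

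For $z\ge2$, consider perturbations of $\theta$ that, at every $x\in\mathcal X$, raise $m_z$, lower $m_i$ for $i<z$, and raise $m_k$ by less than the increase in $m_z$ for $k>z$. For $z=1$, consider those that raise $m_1$ and lower all other means. In each case, these perturbations form a nonempty open convex cone $\mathcal K$ and preserve the property $g(\theta,x)=z$.

Each set $E=\{\theta:\dim S_z(\theta)\ge i\}$ therefore satisfies $E+\mathcal K\subseteq E$. Its boundary meets every line with direction in $\mathcal K$ at most once, so the boundary is null.

(b) A sign change of the contrast $e_i$ or $e_i-Le_k$ affects only the admissibility of $i$. Hence $i$ is one of the two targets. If $z$ is either target, then $f>0$ and $g=z$ on a segment ending at $x$. Since $S_z$ is closed, it contains $x$.

(c) Adding $\varepsilon\mathcal P$ to each $\xi_z$ costs at most $Z\varepsilon$ and ensures $M_{z,t}\succeq\varepsilon I/\rho$. On such matrices, $s$ is bounded and Lipschitz. The cost is then continuous in the moment matrices of $\xi$ and in the rates in $L^1(dt\,d\nu_\theta)$. Smooth controls therefore suffice, and so does a countable uniformly dense family of them.

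Let regular parameters converge to a regular $\theta$. The spaces $S_z$ are eventually constant. For almost every $\tilde x$, the roots and their weights in (2) converge, and their pivots and jumps are eventually constant. Dominated convergence gives continuity.

Finally, $\Omega_r\le C_r(1+\nu_\theta(\mathcal X))$. Changing variables from the intercept $\beta_{\ell,1}$ to the root $u_\ell$ gives

$$\mathbb E\int\frac{f(\tilde x,u_\ell)}{|\beta_{\ell,K}|}\,d\tilde{\mathcal P}=\int\big(\text{prior density of }\langle x,\beta_\ell(\Theta)\rangle\text{ at }0\big)\,d\mathcal P<\infty.\tag{8}$$

This proves integrability. ∎

Let $b=T^{2/3}$, so that $N^{2/3}\le b=o(N)$. Fix a regular $\theta$ and constants $C_1$ and $Y\ge1$. Call a state $(\mu,\Sigma)$ *local* if $\Sigma\preceq C_1I/b$ and $|\mu-\theta|\le b^{-1/4}$.

For a root $x=(\tilde x,u_\ell)$, let $x(y)$ be the point with the same $\tilde x$ at which $\langle x(y),\beta_\ell(\mu)\rangle=y/\sqrt b$. The *window* of $x$ is $\{x(y):|y|\le Y\}$. Let $\hat s(x)$ be $\sqrt b$ times the posterior standard deviation of $\langle x,\beta_\ell(\Theta)\rangle$. Write $\nu=\nu_\theta$, and define $\bar\nu$ by (2) with the sum taken over all switch points.

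**Lemma 2.** *The following hold uniformly over local states as $N\to\infty$. The constant $C$ may depend on $\theta$ and $C_1$ but not on $Y$.*

*(a) For uniformly bounded measurable $\varphi$,*

$$\sqrt b\int_{\text{pivotal windows}}\varphi\,d\mathcal P=\int\!\!\int_{-Y}^Y\varphi(x(y))\,dy\,d\nu+o(1).$$

*The same holds for all switch windows, with $\bar\nu$ in place of $\nu$.*

*(b) In these integrals, with error $o(1)$, one may replace $d(x(y))$ by $\Phi(-|y|/\hat s)$ and the posterior variance of the target by $j^2\Phi(y/\hat s)\Phi(-y/\hat s)$.*

*(c) Outside the switch windows, the integrals of $\sqrt b\,d$ and of $\sqrt b$ times the posterior variance are at most $C/Y+o(1)$.*

*Proof.* Take any sequence of local states, and fix $\tilde x$ whose roots are distinct continuity points of $f$. The windows shrink to the roots and are eventually disjoint. The substitution $du=dy/(\sqrt b\,|\beta_{\ell,K}(\mu)|)$ gives (a) on this line.

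Within a window, the other contrasts have their limiting signs with posterior probability $1-o(1)$. The remaining contrast, multiplied by $\sqrt b$, is normal with mean $y$ and standard deviation $\hat s+o(1)$. For $y\ne0$, the function $s\mapsto\Phi(-|y|/s)$ extends continuously to zero. This gives (b) on the line, and also gives $d=o(1)$ in the windows of roots that are not switch points.

Outside all windows, Chebyshev's inequality gives $d\le\sum_\ell C/y_\ell^2$, where $y_\ell$ is the scaled posterior mean of contrast $\ell$. The variance is at most $Z^2d$. This gives (c) on the line.

All the scaled line integrals are bounded uniformly in $\tilde x$. Dominated convergence completes the proof. ∎

Since $\int\Phi(y)\Phi(-y)\,dy=1/\sqrt\pi$, letting $Y\to\infty$ shows that, uniformly over local states,

$$\sqrt b\int\operatorname{Var}\big(g(\Theta,x)\big)\,d\mathcal P=\frac1{\sqrt\pi}\int j^2\hat s\,d\bar\nu+o(1).\tag{9}$$

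We also need a concentration bound. For any fixed sequence of policies and almost every $\theta$,

$$\mathbb P_\theta\big(\text{some state with }\Sigma^n\preceq C_1I/b\text{ is not local}\big)=o(1/N).\tag{10}$$

Indeed, the Gaussian posterior tail bounds the prior average of this probability by $CNe^{-c\sqrt b}$. This bound is summable in $N$ even after multiplication by $N$.

### A.4. Proof of Theorem 2: Lower Bound

Fix a sequence of policies and $\delta>0$. Before the trial, reveal each $\Theta_z$ with independent Gaussian noise of covariance $\sigma_z^2I/(\delta b)$. The policies ignore these data, but all posteriors below include them. This leaves $R_N$ unchanged, can only reduce $V_N$, and ensures $\Sigma^n\preceq C_1I/b$ for every $n$.

Let $c_n$ be the posterior probability of an off-target assignment at epoch $n$, before $x^n$ is seen. Put

$$\mathcal C_N=\frac1T\sum_{n<N}\sqrt b\,c_n+\frac\lambda T\sqrt b\int\operatorname{Var}_N\big(g(\Theta,x)\big)\,d\mathcal P.\tag{11}$$

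Since $b^{3/2}=T$, we have $(R_N+\lambda V_N)/b\ge\mathbb E\,\mathcal C_N$. Fix a regular $\theta$ that satisfies (10). We bound $\mathbb E_\theta\mathcal C_N$.

**Step 1: One epoch.** Let $w_z(x)$ be the probability of assigning dose $z$ to $x$ at epoch $n$, multiplied by $\mathbf 1\{x\notin S_z(\theta)\}$. Put $w=\sum_zw_z$.

The spaces $S_z$ are constant near $\theta$. At a local state, almost every $x\notin S_z(\theta)$ therefore has posterior probability at most $Ce^{-cb}$ of having target $z$. Hence

$$c_n\ge\int\big[w+(1-w)d^n\big]\,d\mathcal P-Ce^{-cb}.$$

Let $\xi_z^n$ be $\sqrt b\,w_z\mathcal P$ restricted to the complement of the pivotal windows. Let $q_z^n(x)=\int_{-Y}^Yw_z(x(y))\,dy$ and $q^n=\sum_zq_z^n$.

Among functions $0\le w\le1$ with a given integral, the integral of $w+(1-w)\Phi(-|y|/\hat s)$ is minimized by the indicator of a centered interval. Lemma 2 and (3) therefore give

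$$\sqrt b\,c_n\ge|\xi^n|+\int\psi(q^n,\hat s)\,d\nu-C/Y-o(1),\tag{12}$$

$$\sqrt b\int xx^\top w_z\,d\mathcal P=\int xx^\top d\xi_z^n+\int xx^\top q_z^n\,d\nu+o(1).\tag{13}$$

At a nonlocal state, set $q_z^n=0$ and $\xi_z^n=\sqrt b\,w_z\mathcal P$. Then (13) is exact, and (12) and the lower bound in (9) fail by at most $O(\sqrt b)$. By (10), this is negligible in expectation.

**Step 2: Information.** Define

$$\hat M_z^n=\frac1b\sum_{i<n}x^ix^{i\top}\mathbf 1\{z^i=z,\ x^i\notin S_z(\theta)\}.$$

Consider a pivotal point with pivot $k$, and let $p$ be the coefficient vector of its contrast. Apply the inequality $p^\top\Sigma p\ge\langle p,v\rangle^2/(v^\top\Sigma^{-1}v)$ to vectors $v$ that are supported on block $k$ and orthogonal to $S_k$. Patients with covariates in $S_k$ contribute nothing to the denominator. For large $N$, (1) and the extra observations give

$$\hat s(x)\ge s(x,\hat M^n+2\delta I).\tag{14}$$

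**Step 3: Averaging.** Define a deterministic control on $[0,N/T]$ by

$$\xi_z=3\delta\rho\,\mathcal P+\frac1T\sum_{n<N}\mathbb E_\theta\xi_z^n,\qquad q_z(t,x)=\mathbb E_\theta\,q_z^{\lfloor tT\rfloor}(x).$$

By (13), for large $N$ we have $\mathbb E_\theta\hat M_z^n+2\delta I\preceq M_{z,t}$ whenever $t\ge n/T$. Insert (9), (12), and (14) into (11), and apply Jensen's inequality using the convexity noted in Section 5.2. This yields

$$\mathbb E_\theta\mathcal C_N\ge\Omega(\theta,\lambda/T)-3\delta\rho Z-C/Y-o(1).$$

We may replace $\lambda/T$ by $a$ at a cost of $o(1)$, because $s$ is bounded for this control. If the horizon lengthens, extend the rates by zero. If it shortens, move the discarded exploration into $\xi$, which costs nothing extra because $\psi(q,s)\ge q$.

Letting $N\to\infty$ and then $Y\to\infty$ gives $\liminf\mathbb E_\theta\mathcal C_N\ge A(\theta,a)-3\delta\rho Z$. Fatou's lemma and $\delta\to0$ prove the lower bound.

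### A.5. Proof of Theorem 2: Upper Bound and Positivity

Run EB with the first $r_0$ controls of Lemma 1(c). Define $\mathcal C_N$ by (11), now without extra observations, so that $(R_N+\lambda V_N)/b=\mathbb E\,\mathcal C_N$.

After stage 1, the design has full rank and $\Sigma^n\preceq C_1I/b$, except with probability $Ce^{-cb}$. The exceptional event contributes $o(1)$, and we discard it. The posterior mean at the end of stage 1 then has a density, so it is almost surely regular.

**Step 1: Convergence at a fixed parameter.** Fix a regular $\theta$ that satisfies (10). By Lemma 1(c), the cost at $\theta$ of the selected control converges in probability to $\min_{r\le r_0}\Omega_r(\theta,a)$. Since the menu is finite, it suffices to analyze one control.

Stage 1 contributes at most $\delta+o(1)$ to $\mathcal C_N$. Stage 2 contributes at most $|\xi|+o_P(1)$, because each of its $O(b)$ epochs has $D^n=O(b^{-1/2})$ at local states.

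In stage 3, take $Y>\max q$. Within a pivotal window, the exploration band is $|y|<q(n/T,x)/2+o(1)$. Lemma 2 gives

$$\sqrt b\,c_n\le\int\psi\big(q(n/T,x),\hat s\big)\,d\nu+\int\psi(0,\hat s)\,d(\bar\nu-\nu)+C/Y+o(1).\tag{15}$$

The same lemma shows that the conditional mean of $x^nx^{n\top}$ times the indicator of an exploratory assignment to dose $z$ is $b^{-1/2}(\int xx^\top q_z\,d\nu+o(1))$. The conditional variances sum to $O(b)$ while the states are local. Hence the sum of $x^ix^{i\top}$ over exploratory assignments to $z$ in stages 2 and 3 is $b(M_{z,n/T}+o_P(1))$.

Now let $n=N$, or $n=\lfloor tT\rfloor$ with $0<t<1-a$. In both cases $n/b\to\infty$. At local states, the bands and the set where the mode differs from $g(\theta,\cdot)$ have $\mathcal P$-measure $o(1)$. Thus all but $o_P(n)$ patients receive their target through a mode assignment.

Let $\Pi_z$ be the projection onto $S_z$. By the law of large numbers, these patients supply a design matrix of at least $cn\Pi_z$ for dose $z$, with probability tending to one. For $M\succ0$,

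$$\lim_{r\to\infty}x^\top(M+r\Pi_z)^{-1}x=\sup\{\langle x,v\rangle^2:v\perp S_z,\ v^\top Mv\le1\},$$

uniformly over bounded $x$. Equation (1) and Lemma 1(b) now give $\hat s\le s(x,M_{n/T})+o_P(1)$ at pivotal points, and $\hat s=o_P(1)$ at the other switch points.

Substitute these bounds into (15) and (9). Bounded convergence in $t$, followed by $Y\to\infty$, gives

$$\mathcal C_N\le\delta+\min_{r\le r_0}\Omega_r(\theta,a)+o_P(1).\tag{16}$$

**Step 2: Uniform integrability.** Let

$$W(\theta)=\sum_\ell\int\frac{\sqrt b}{1+b\langle x,\beta_\ell(\theta)\rangle^2}\,d\mathcal P.$$

The constants in this step do not depend on $\theta$. By Chebyshev's inequality and boundedness of $q$, each stage 3 term $\sqrt b\,c_n$ is at most $CW(\mu^n)$. The scaled terminal variance is at most $CW(\mu^N)$. Because $\Sigma^n\preceq C_1I/b$, Jensen's inequality gives $W(\mu^n)\le C\,\mathbb E_nW(\Theta)$.

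The $\ell$th summand of $W(\Theta)$ is at most $C/|\beta_{\ell,K}|$, by integration in $u$. Its conditional mean given $\beta_{\ell,2},\dots,\beta_{\ell,K}$ is at most $C$, by integration in the intercept. Therefore

$$\mathbb E\,W(\Theta)^{3/2}\le C\sum_\ell\mathbb E|\beta_{\ell,K}|^{-1/2}<\infty,$$

uniformly in $N$. The contributions of stages 1 and 2 are bounded, so $\mathcal C_N$ is bounded in $L^{3/2}$.

We may therefore take expectations in (16). Letting $r_0\to\infty$ and $\delta\to0$, and using Lemma 1(c), proves the upper bound, the claim about EB, and finiteness of $\bar A(a)$.

**Step 3: Positivity.** If $Z=2$, no pivot exists. If $L=1$, a switch across $m_i=m_k$ exchanges the targets $i$ and $k$, so again no pivot exists. In both cases $\nu_\theta=0$ and $A=0$.

Let $Z\ge3$ and $L<1$. On the cube $\mathcal B_r$ of Appendix A.1, we have $S_3=\{0\}$, and the pivotal points in $\mathcal X$ are exactly the roots of $e_1-Le_3$. The change of variables in (8), restricted to this cube, shows that $\nu_\Theta(\mathcal X)>0$ there with positive probability.

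For such a parameter and any control, let $m$ be the $(1,1)$ entry of $M_{3,1-a}$. Taking $v$ along the intercept gives $s\ge L\sigma_3/\sqrt m$. Since $\psi(q,s)\ge\max\{q,s\sqrt{2/\pi}\}$, the cost is at least $m/2+c\,\nu_\theta(\mathcal X)/\sqrt m$. This is bounded away from zero over $m$, so $A(\theta,a)>0$. ∎

### A.6. Proof of Corollary 2

The first claim is Theorem 2 with $\lambda=0$. For the second, put $\bar A=\bar A(1)$ and $\lambda=(3B/\bar A)^{3/2}$. Then $N\ll\lambda\ll N^{3/2}$, so $J_N(t\lambda)\sim3t^{2/3}B$ for each fixed $t>0$. Taking $t=1$ shows that $R_N\le B$ implies $V_N\ge(2-o(1))B/\lambda$. This is the required lower bound.

Now take asymptotically optimal policies for $\lambda$. Any limit point $(r,v)$ of $(R_N/B,\lambda V_N/B)$ satisfies $r+v=3$ and $r+tv\ge3t^{2/3}$ for all $t>0$. Differentiating at $t=1$ gives $v=2$ and $r=1$. Apply this with $(1-\varepsilon)B$ in place of $B$, and let $\varepsilon\to0$. ∎

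### A.7. Proof of Proposition 1

If dose 3 is the target with positive probability, then $S_3=\mathbb R^2$ and $s=0$. Hence $A=0$ whenever $\gamma=0$.

Suppose that $\gamma>0$. Only dose 3 needs exploration. Let $m_t$ be the $(1,1)$ entry of $M_{3,t}$, and put $\bar m=m_{1-a}$. We have $s\ge L\sigma_3/\sqrt{m_t}$, with equality when $\xi_3$ is concentrated at $(1,u_0)$. Since $\psi$ is homogeneous and $j=1$, problem (4) becomes the minimization of

$$m_0+\int_0^{1-a}\psi\Big(\dot m_t,\frac\gamma{\sqrt{m_t}}\Big)dt+\frac{a\gamma}{\sqrt{\pi\bar m}}\tag{17}$$

over nonnegative, nondecreasing, absolutely continuous paths.

For $r\ge0$, split the expectation in (3) according to whether $\zeta\le r$. This gives

$$\psi(q,s)\ge q\,\Phi(r)+2s\,\phi(r),$$

with equality when $q=2sr$. Choose $r_t=\sqrt{\log(\bar m/m_t)}$, so that $\phi(r_t)/\sqrt{m_t}=\phi(0)/\sqrt{\bar m}$. Put $\omega=(1-a)\sqrt{2/\pi}+a/\sqrt\pi$. Then (17) is at least

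$$\int_0^{\bar m}\Phi\Big(\sqrt{\log(\bar m/m)}\Big)\,dm+\frac{\gamma\omega}{\sqrt{\bar m}}=\eta\bar m+\frac{\gamma\omega}{\sqrt{\bar m}}.$$

Here we used $\int_0^1\Phi(\sqrt{\log(1/v)})\,dv=\frac12+\mathbb E[e^{-\zeta^2};\zeta>0]=\eta$. The right side is minimized at $\bar m^{3/2}=\gamma\omega/(2\eta)$, where it equals $3\eta^{1/3}(\gamma\omega/2)^{2/3}$.

Equality holds for the path that starts at $m_0=0$, follows $\dot m_t=2\gamma r_t/\sqrt{m_t}$ until it reaches $\bar m$, and then stays constant. Substituting $m=\bar me^{-r^2}$ shows that it reaches $\bar m$ at time

$$\frac{\bar m^{3/2}}\gamma\int_0^\infty e^{-3r^2/2}\,dr=\frac{1-a+a/\sqrt2}{1+\sqrt3}.$$

This time is at most $1-a$ exactly when $a/(1-a)\le\sqrt6$. The path is therefore feasible and optimal under the stated condition, and its band has half-width $r_t$ standard deviations. Theorem 2 and the relation $T\omega\sim\sqrt{2/\pi}\,(N+\lambda/\sqrt2)$ give the stated formulas.

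A control with $q=0$ costs $\bar m+\gamma\omega/\sqrt{\bar m}$ at best. This replaces $\eta$ by one and gives the comparison in Section 7. ∎
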